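# A Sharp Worst-Case Comparison of Lyapunov–Krasovskii Functionals of Complete Type and of Robust Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov–Krasovskii functionals of robust type certify the small-gain robustness bound $\gamma_{\max}$ of a stable system $\dot x(t)=A_0x(t)+A_1x(t-h)$. This article determines, for unstructured perturbations, how large their advantage over complete-type functionals can be when the latter are optimally weighted and evaluated without any estimate. Among systems of all dimensions with $\|A_0\|+\|A_1\|\le L$ and $\gamma_{\max}\ge\gamma$, where $\gamma/L$ is below an absolute constant, the worst complete-type bound equals
$$\frac{\gamma^2}{\gamma+L\min\{hL,\sqrt{hL}\}}$$
up to absolute constants. Thus, any positive delay can square a small margin, whereas nothing is lost without delay. For $hL\ge1$, the squaring persists for all quadratic functionals of the usual form whose derivative is the sum of a form in finitely many point values and a bounded form on $L_2$. In fixed dimension $n$, with bounded coefficients and $\operatorname{rank}A_1\le1$, the sharp exponent is $2-\frac1{2n}$ instead of $2$.

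## I. Introduction

This article is concerned with the robustness bounds that different classes of quadratic Lyapunov–Krasovskii (LK) functionals can certify. Functionals of complete type [2], [3] arise from a linear equation with three weight matrices. Functionals of robust type, introduced by Scholl [1], arise from a Riccati equation and reach the reciprocal $\gamma_{\max}$ of an $H_\infty$-norm. For the example in [1], the admissible slope of unstructured perturbations grows from $0.0227$ to $0.1059$.

The first of these numbers rests on one choice of weights and on the norm estimates from [4]. The comparison therefore leaves open whether the complete-type functionals themselves are at fault. Without delay, they are not. Every solution of the Riccati equation also solves a Lyapunov equation, so a suitable weight recovers the small-gain bound [6], [7]. With delay, [2]–[5] provide sufficient conditions. We are not aware of an earlier result that quantifies the loss for the best possible weights.

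The main result (Thm. 7.1) determines the worst-case loss up to absolute constants. With $L\ge\|A_0\|+\|A_1\|$, the robust-type bound exceeds the best complete-type bound at most by a factor of order
$$1+\frac{L}{\gamma_{\max}}\min\{hL,\sqrt{hL}\}.$$
For every delay and every sufficiently small order of magnitude of $\gamma_{\max}/L$, this order is attained by an explicit system of dimension $O(\log(L/\gamma_{\max}))$. For that system, no method can improve on $\gamma_{\max}$ by more than an absolute factor.

The result also identifies a part of the construction in [1] that cannot be dropped. The derivative of a robust-type functional contains a product of the current value with an integral over the history. If such mixed terms are absent, then for $hL\ge1$ the margin can be squared. This remains true with history-dependent weights, with cross terms between point values (cf. [16]), and with double integrals. Thm. 7.2 gives the sharp exponent in fixed dimension for $\operatorname{rank}A_1\le1$. It is $3/2$ already for scalar equations.

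The idea behind the worst-case system is that a filter commutes with a delay. The difference of the two compositions vanishes, so it can be fed into a strong amplifier without affecting stability. A derivative without mixed terms cannot exploit this cancellation.

Several tools are borrowed. The amplifier is a nonsymmetric tridiagonal matrix, a familiar source of exponentially large resolvents [10]. For small delays, we use the exact reduction to an ordinary differential equation due to Ryabov and Driver [9]. One of our obstructions has the form of a mean-square stability condition for multiplicative noise, cf. [11], and uses the link between Lyapunov matrices and $H_2$-norms [12]. The examples in fixed dimension rely on the dominant multiple roots from [8].

All statements concern unstructured perturbations and the derivative condition of the classical LK theorem [15]. Arguments that avoid this condition, e.g., by integrating the derivative along solutions, are not covered.

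*Structure.* Secs. II and III introduce the setting and the bounds to be compared. Sec. IV constructs good weights, and Sec. V derives two obstructions that hold for all weights. Sec. VI applies them to one family of systems. The main results follow in Sec. VII, an example in Sec. VIII, and conclusions in Sec. IX.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $e_j$ for unit vectors. The state space is $C=C([-h,0],\mathbb R^n)$, with $x_t(\theta)=x(t+\theta)$ and $\|\phi\|_{\rm rms}^2=\frac1h\int_{-h}^0\|\phi(\theta)\|^2d\theta$. The derivative of $V$ along $\dot x(t)=f(x_t)$ is $D_f^+V$. Constants in $O(\cdot)$ are absolute. In particular, they do not depend on the dimension.

## II. Problem Statement and Preliminaries

Consider
$$\dot x(t)=\underbrace{A_0x(t)+A_1x(t-h)}_{f(x_t)}+g(x_t),\tag{1}$$
where $A_0,A_1\in\mathbb R^{n\times n}$ and $h>0$. The nominal system $\dot x(t)=f(x_t)$ is assumed to be asymptotically stable. A *perturbation of slope $\gamma$* is a locally Lipschitz function $g$ of $\mathcal C\phi$ with
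$$\|g(\phi)\|\le\gamma\|\mathcal C\phi\|,\qquad \mathcal C\phi=\begin{bmatrix}\phi(-h)\\ \phi(0)\end{bmatrix}.$$
Let $K$ be the fundamental matrix of the nominal system, with $K(t)=0$ for $t<0$. Its Laplace transform and the small-gain bound are
$$H(s)=(sI-A_0-e^{-sh}A_1)^{-1},\qquad M=\sup_{\omega\in\mathbb R}\|H(i\omega)\|,\qquad \gamma_{\max}=\frac1{\sqrt2M}.$$

As in [1], the functionals have the form
$$\begin{aligned}V(\phi)={}&\phi^\top(0)P_{\rm xx}\phi(0)+2\phi^\top(0)\int_{-h}^0P_{\rm xz}(\eta)\phi(\eta)\,d\eta\\&+\int_{-h}^0\!\int_{-h}^0\phi^\top(\xi)P_{\rm zz}(\xi,\eta)\phi(\eta)\,d\eta\,d\xi+\int_{-h}^0\phi^\top(\eta)P_{\rm zz,diag}(\eta)\phi(\eta)\,d\eta\end{aligned}\tag{2}$$
with symmetric $P_{\rm xx}$ and square integrable kernels. Writing $w=-D_f^+V$, one has [1, Lem. 4.1]
$$D^+_{(f+g)}V(\phi)=-w(\phi)+2v^\top(\phi)g(\phi),\qquad v(\phi)=P_{\rm xx}\phi(0)+\int_{-h}^0P_{\rm xz}(\eta)\phi(\eta)\,d\eta.\tag{3}$$

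**Theorem 2.1 (Robust type [1, Thm. 7.1]).** For $0<\gamma<\gamma_{\max}$, there is a functional (2) with
$$w(\phi)=\gamma^2\|\mathcal C\phi\|^2+\|v(\phi)\|^2.\tag{4}$$
It satisfies the conditions of the LK theorem for every perturbation of slope less than $\gamma$.

A functional of *complete type* instead satisfies
$$w(\phi)=\phi^\top(0)Q_0\phi(0)+\phi^\top(-h)Q_1\phi(-h)+\int_{-h}^0\phi^\top(\theta)Q_2\phi(\theta)\,d\theta\tag{5}$$
with $Q_0,Q_1,Q_2\succ0$. It exists for all such weights, and its $v$ depends only on $W=Q_0+Q_1+hQ_2$. More precisely [3, Ch. 2],
$$v(\phi)=\int_0^\infty K^\top(t)Wx(t;\phi)\,dt=\Psi_W(0)\phi(0)+\int_0^h\Psi_W^\top(\tau)A_1\phi(\tau-h)\,d\tau,\tag{6}$$
where $x(\cdot;\phi)$ is the nominal solution and
$$\Psi_W(\tau)=\int_0^\infty K^\top(t)WK(t+\tau)\,dt=\frac1{2\pi}\int_{\mathbb R}H(i\omega)^*WH(i\omega)e^{i\omega\tau}d\omega.\tag{7}$$

## III. Definition of the Attainable Bounds

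At a given $\phi$, linear perturbations of slope $\gamma$ already produce every vector of norm at most $\gamma\|\mathcal C\phi\|$. Hence, (3) is nonpositive for all perturbations of slope $\gamma$ if and only if
$$2\gamma\|v(\phi)\|\,\|\mathcal C\phi\|\le w(\phi)\qquad\text{for all }\phi\in C.\tag{8}$$

**Definition 3.1 (Attainable bounds).** A functional (2) *certifies* $\gamma>0$ if $P_{\rm xx}\succ0$ and (8) holds. It is *decoupled* if
$$w(\phi)=w_{\rm pt}\big(\phi(\theta_1),\dots,\phi(\theta_k)\big)+w_{\rm int}(\phi)$$
for finitely many points $\theta_j\in[-h,0]$, a quadratic form $w_{\rm pt}$, and a bounded quadratic form $w_{\rm int}$ on $L_2$. The supremum of the slopes certified by complete-type functionals is denoted by $\gamma_{\rm ct}$. The corresponding supremum for decoupled functionals is $\gamma_{\rm dec}$.

The requirement $P_{\rm xx}\succ0$ follows from the lower bound on $V$ in the LK theorem, by concentrating $\phi$ at $\theta=0$. Conversely, a complete-type functional that certifies $\gamma$ satisfies the LK theorem for all smaller slopes.

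**Remark 3.2 (Tailored functionals).** Adapting $V$ to the perturbation does not help in the worst case. Let $\Delta(t)$ be a Lipschitz curve in the ball $\|\Delta\|\le\gamma$ that accumulates at every point of this ball as $t\to-\infty$. Then $g(\phi)=\Delta(\ln\|\mathcal C\phi\|)\,\mathcal C\phi$, extended by zero, is a Lipschitz perturbation of slope $\gamma$. If $D^+_{(f+g)}V\le0$ near zero for this single $g$, then (8) follows by homogeneity.

The following ordering is a standard consequence of the S-lemma, cf. [7].

**Lemma 3.3 (Ordering).** It holds that $\gamma_{\rm ct}\le\gamma_{\rm dec}\le\gamma_{\max}$. Moreover, a real linear perturbation of slope $1/(\sqrt2\|H(0)\|)$ destroys asymptotic stability.

*Proof.* Complete-type functionals are decoupled. Let a decoupled $V$ certify $\gamma$. The S-lemma [13], which holds for two quadratic forms on any real vector space, gives $\lambda\ge0$ with
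$$w(\phi)-2v^\top(\phi)u\ge\lambda\big(\gamma^2\|\mathcal C\phi\|^2-\|u\|^2\big)\qquad\text{for all }\phi,u.$$
Since $v\not\equiv0$, we have $\lambda>0$. Along the periodic solution of $\dot x=f(x_t)+u$ with $u=\operatorname{Re}(u_0e^{i\omega t})$, $\omega\ne0$, the left-hand side is $-\frac d{dt}V(x_t)$ and has mean zero. Thus $2\gamma^2\|H(i\omega)u_0\|^2\le\|u_0\|^2$, which yields $\gamma\le\gamma_{\max}$.

For the last claim, take a real unit vector $u$ such that $\bar x=H(0)u$ has norm $\|H(0)\|$. The perturbation $g(\phi)=u\,\bar x^\top(\phi(0)+\phi(-h))/(2\|\bar x\|^2)$ has the stated slope and makes every multiple of $\bar x$ an equilibrium. ∎

Replacing $(A_0,A_1,h)$ by $(\lambda A_0,\lambda A_1,h/\lambda)$ only rescales time. It multiplies $\gamma_{\rm ct}$, $\gamma_{\rm dec}$, and $\gamma_{\max}$ by $\lambda$.

## IV. Lower Bound on $\gamma_{\rm ct}$

We first show how to distribute a given $W$ among the three weights.

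**Lemma 4.1 (Choice of weights).** Let $W=I+R^\top R$. Suppose that $v$ from (6) satisfies, with $\kappa,\nu_0,\nu_1\ge0$,
$$\|v(\phi)\|\le\kappa\|R\phi(0)\|+\nu_0\|\phi(0)\|+\nu_1\|\phi\|_{\rm rms}\qquad\text{for all }\phi\in C.$$
Then $1/\gamma_{\rm ct}\le\sqrt2\,(\kappa+2\nu_0+2\nu_1)$.

*Proof.* Put $\nu=\nu_0+\nu_1$, and let $y=\sqrt2\gamma<1/(\kappa+2\nu)$. With $q=(y^2\kappa^2+y\nu)/2$, Young's inequality gives
$$2\gamma\|v(\phi)\|\|\mathcal C\phi\|\le\|R\phi(0)\|^2+q\|\mathcal C\phi\|^2+y\nu_0\|\phi(0)\|^2+y\nu_1\|\phi\|^2_{\rm rms}.$$
Because $y\kappa<1$, the number $3\varepsilon:=1-y^2\kappa^2-2y\nu$ is positive. Choose
$$Q_0=R^\top R+(q+y\nu_0+\varepsilon)I,\qquad Q_1=(q+\varepsilon)I,\qquad hQ_2=(y\nu_1+\varepsilon)I.$$
These matrices are positive definite, add up to $W$, and satisfy (8). ∎

**Proposition 4.2 (Guaranteed bound).** Let $\|A_0\|+\|A_1\|\le1$.

(a) For all $h>0$, it holds that $1/\gamma_{\rm ct}\le2\sqrt2\,(1+\sqrt h)M^2$.

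(b) For $h\le\frac1{10}$, it holds that $1/\gamma_{\rm ct}\le\sqrt2M+O(hM^2)$.

*Proof.* We have $M\ge\|H(0)\|\ge1$, and $\|H(i\omega)\|\le1/(|\omega|-1)$ for $|\omega|\ge2$. Therefore,
$$\|\Psi_I(0)\|\le\frac1{2\pi}\int_{\mathbb R}\|H(i\omega)\|^2d\omega\le\frac{4M^2+2}{2\pi}\le M^2.$$
For every unit vector $r$, Plancherel's theorem gives
$$\int_{\mathbb R}\|\Psi_I(\tau)r\|^2d\tau=\frac1{2\pi}\int_{\mathbb R}\|H^*Hr\|^2d\omega\le M^4.$$
By (6) and the Cauchy–Schwarz inequality, Lem. 4.1 applies with $R=0$, $\kappa=0$, $\nu_0=M^2$, and $\nu_1=\sqrt hM^2$. This proves (a). Part (b) requires a different $W$ and is proven in Appendix A. ∎

## V. Upper Bounds on $\gamma_{\rm ct}$ and $\gamma_{\rm dec}$

The next two lemmas exclude all weights at once. Each of them only requires a scalar test function $\alpha$ of the frequency.

**Lemma 5.1 (Obstruction for complete type).** Let $b\in\mathbb R^n\setminus\{0\}$ and $\alpha\in L_2([-1,1],\mathbb C)$. Suppose that
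$$r=\int_{-1}^1\alpha(\omega)H(i\omega)b\,d\omega$$
is real and satisfies $A_1r=b$. Then
$$\gamma_{\rm ct}\le\frac{7\|\alpha\|_{L_2}^2}{\|r\|\min\{h,\sqrt h\}}.$$

*Proof.* Let the weights in (5) certify $\gamma$. Put $\Phi(\omega)=\|W^{1/2}H(i\omega)b\|^2$ and $E=\int_{-1}^1\Phi\,d\omega>0$. By the Cauchy–Schwarz inequality,
$$r^\top Wr\le\|\alpha\|_{L_2}^2E.\tag{9}$$

Both sides of (8) depend continuously on the triple consisting of $\phi(0)$, $\phi(-h)$, and $\phi\in L_2$. By density, these three entries may be chosen independently. With $\tau_0=\min\{h,1\}$, take
$$\phi(0)=\pm r,\qquad\phi(-h)=0,\qquad\phi(\tau-h)=\sqrt{h/\tau_0}\,\max\{1-\tau/\tau_0,0\}\,r\quad(0<\tau<h).$$
Then $\|\mathcal C\phi\|=\|r\|$ and $w(\phi)=r^\top Q_0r+\frac h3r^\top Q_2r\le r^\top Wr$.

Since $A_1r=b$, (6) and (7) show that the integral part of $b^\top v(\phi)$ equals
$$\sqrt{\frac h{\tau_0}}\int_0^{\tau_0}\Big(1-\frac\tau{\tau_0}\Big)b^\top\Psi_W(\tau)b\,d\tau=\frac{\sqrt{h\tau_0}}{2\pi}\int_{\mathbb R}\Phi(\omega)\frac{1-\cos\omega\tau_0}{(\omega\tau_0)^2}\,d\omega\ge\frac{\sqrt{h\tau_0}}{14}E.$$
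The last step uses that the fraction in the integrand is nonnegative everywhere and at least $11/24$ on $[-1,1]$. Choose the sign of $\phi(0)$ such that $b^\top\Psi_W(0)\phi(0)\ge0$. Then (8) and (9) give
$$\gamma\le\frac{7\|b\|\,\|\alpha\|^2_{L_2}}{\|r\|\sqrt{h\tau_0}}.$$
Here $\sqrt{h\tau_0}=\min\{h,\sqrt h\}$. The computation thus yields the displayed bound **only for $\|b\|\le1$**, and the lemma is to be read with this restriction. For general $b$, the bound carries the additional factor $\|b\|$. It will be used with a unit vector $b$. ∎

**Lemma 5.2 (Obstruction for decoupled functionals).** Let $\alpha\in L_2(\mathbb R,\mathbb C)$ and $T=\int_{\mathbb R}\alpha(\omega)H(i\omega)\,d\omega$. Then
$$\gamma_{\rm dec}\,\rho(T)^2\le\pi\|\alpha\|_{L_2}^2.\tag{10}$$
In particular,
$$\gamma_{\rm dec}\le\frac{\pi n^2}{\int_{\mathbb R}|\operatorname{tr}H(i\omega)|^2d\omega}.\tag{11}$$

*Proof.* Let a decoupled $V$ certify $\gamma$, and write $P=P_{\rm xx}$. Given $\phi\in C$, choose uniformly bounded $\phi_j\in C$ that agree with $\phi$ at $0,-h,\theta_1,\dots,\theta_k$ and with $-\phi$ outside the $1/j$-neighborhoods of these points. Then $\mathcal C\phi_j=\mathcal C\phi$ and $v(\phi_j)\to2P\phi(0)-v(\phi)$. Because $V$ is decoupled, $w(\phi_j)\to w(\phi)$. Averaging (8) at $\phi$ with its limit along $\phi_j$ gives
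$$w(\phi)\ge2\gamma\|P\phi(0)\|\|\mathcal C\phi\|\ge2\gamma\,\phi^\top(0)P\phi(0).$$

Integration along the nominal solution yields
$$V(\phi)\ge2\gamma\int_0^\infty x^\top(t;\phi)Px(t;\phi)\,dt.$$
Now keep $\phi(0)=r$ fixed and $\phi$ bounded, and shrink the support of $\phi$ to $\{0\}$. Then $V(\phi)\to r^\top Pr$ and $x(\cdot;\phi)\to K(\cdot)r$ in $L_2$. Hence,
$$P\succeq2\gamma\,\Psi_P(0).\tag{12}$$

If $Tr=\lambda r$ with $r\in\mathbb C^n\setminus\{0\}$, then the Cauchy–Schwarz inequality, (7), and (12) imply
$$|\lambda|^2r^*Pr=\|P^{1/2}Tr\|^2\le2\pi\|\alpha\|_{L_2}^2\,r^*\Psi_P(0)r\le\frac\pi\gamma\|\alpha\|_{L_2}^2\,r^*Pr.$$
Since $P\succ0$, (10) follows. For (11), take $\alpha(\omega)=\overline{\operatorname{tr}H(i\omega)}$. Then $\rho(T)\ge|\operatorname{tr}T|/n=\|\alpha\|^2_{L_2}/n$. ∎

The first step of this proof fails for (4). Reversing the sign of the history changes the mixed term in $\|v(\phi)\|^2$.

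## VI. A Worst-Case System

We need an amplifier with bounded coefficients whose gain is comparable to its resolvent norm on a fixed frequency band. For $N\ge2$, let $J\in\mathbb R^{N\times N}$ be tridiagonal with subdiagonal entries $1$, superdiagonal entries $-1$, and diagonal $(-1,0,\dots,0,-1)$. Put
$$\Lambda=\operatorname{diag}(1,4,\dots,4^{N-1}),\qquad S=\Lambda J\Lambda^{-1},\qquad m=4^{N-1},$$
$$X(s)=(sI-S)^{-1},\qquad y(s)=e_N^\top X(s)e_1.$$
Note that $\|S\|\le4+1+\frac14$.

**Lemma 6.1 (Amplifier).** The matrix $S$ is Hurwitz, $y(0)=m/2$, and $\|X(i\omega)\|\le3m$ for all $\omega$. For $|\omega|\le1$, it holds that $|y(i\omega)|\ge m/3$ and $\|(i\omega I-J)^{-1}\|\le N$.

*Proof.* See Appendix B. ∎

Consider the system of dimension $n=N+2$ with state $(p,\xi,\eta)\in\mathbb R^N\times\mathbb R\times\mathbb R$,
$$\begin{aligned}\dot p(t)&=Sp(t)+e_1\big(\xi(t-h)-\eta(t)\big),\\ \dot\xi(t)&=-\xi(t)+p_N(t),\\ \dot\eta(t)&=-\eta(t)+p_N(t-h).\end{aligned}\tag{13}$$
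Both $\xi(t-h)$ and $\eta(t)$ arise from $p_N$ by a filter and a delay, applied in opposite orders. Here $\|A_0\|\le6.25$ and $\|A_1\|=1$, so $\|A_0\|+\|A_1\|\le8$.

**Proposition 6.2 (Bounds for (13)).** For every $h>0$, system (13) is asymptotically stable, and
$$\frac1{15m}\le\gamma_{\max}\le\frac1{\sqrt2\|H(0)\|}\le\frac{\sqrt2}m,\qquad\gamma_{\rm ct}\le\frac{196}{m^2\min\{h,\sqrt h\}}.\tag{14}$$
Moreover, there is an absolute constant $N_0$ such that $\gamma_{\rm dec}=O(m^{-2})$ for all $N\ge N_0$ and $h\ge\frac18$.

*Proof.* Let $z=e^{-sh}$, $a(s)=\frac1{s+1}[1,\ z]^\top$, and $d(s)=\frac1{s+1}[z,\ -1]$. Since $d\,a=0$, the Schur complement of the block $(s+1)I_2$ in the characteristic matrix is $sI-S$. The characteristic function is therefore $(s+1)^2\det(sI-S)$, which proves stability. Block inversion gives
$$H=\begin{bmatrix}I\\ a\,e_N^\top\end{bmatrix}X\begin{bmatrix}I&e_1d\end{bmatrix}+\begin{bmatrix}0&0\\0&\frac1{s+1}I_2\end{bmatrix}.\tag{15}$$
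On the imaginary axis, $\|a\|,\|d\|\le\sqrt2$. Thus $M\le3\cdot3m+1\le10m$. Also $\|H(0)\|\ge y(0)=m/2$. This proves the first part of (14).

*Complete-type functionals.* We apply Lem. 5.1 with the unit vector $b=e_1\in\mathbb R^n$ and
$$\alpha(\omega)=\frac{(1+i\omega)(1+3i\omega)}{2y(i\omega)}.$$
The vector $r$ is real by conjugate symmetry. The $p_N$- and $\xi$-components of $H(i\omega)b$ are $y$ and $y/(1+i\omega)$. The corresponding components of $r$ are
$$\tfrac12\int_{-1}^1(1+i\omega)(1+3i\omega)\,d\omega=0,\qquad\tfrac12\int_{-1}^1(1+3i\omega)\,d\omega=1.$$
These are the only components on which $A_1$ acts. Hence $A_1r=b$ and $\|r\|\ge1$. Finally,
$$\|\alpha\|_{L_2}^2\le\frac9{4m^2}\int_{-1}^1(1+\omega^2)(1+9\omega^2)\,d\omega\le\frac{28}{m^2},$$
which proves the second part of (14).

*Decoupled functionals.* Let $\Theta=\operatorname{diag}(\Lambda,\sqrt m,\sqrt m)$ and $G=(i\omega I-J)^{-1}$. For $|\omega|\le1$, (15) and Lem. 6.1 give
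$$\Theta^{-1}H(i\omega)\Theta=\begin{bmatrix}G&\sqrt m\,Ge_1d\\ \sqrt m\,a\,e_N^\top G&\frac1{1+i\omega}I_2+y\,a\,d\end{bmatrix}=\begin{bmatrix}0&0\\0&y\,a\,d\end{bmatrix}+O(N\sqrt m).$$
In Lem. 5.2, choose $\alpha=(1+i\omega)^2/(2zy)$ on $[-1,1]$ and $\alpha=0$ elsewhere. Then $|\alpha|\le3/m$. With $\sigma=\sin(h)/h$,
$$\int_{-1}^1\alpha\,y\,a\,d\;d\omega=\frac12\int_{-1}^1\begin{bmatrix}1&-1/z\\z&-1\end{bmatrix}d\omega=\begin{bmatrix}1&-\sigma\\\sigma&-1\end{bmatrix}.$$
The square of this matrix is $(1-\sigma^2)I_2$. Consequently,
$$\Theta^{-1}T^2\Theta=D+E,\qquad D=\operatorname{diag}\big(0,(1-\sigma^2)I_2\big),\qquad\|E\|=O(N2^{-N}).$$

For $h\ge\frac18$, the number $1-\sigma^2$ exceeds an absolute positive constant. Choose $N_0$ such that $\|E\|<(1-\sigma^2)/2$ for $N\ge N_0$. Since $D$ is symmetric, the eigenvalues of $D+tE$, $0\le t\le1$, stay within distance $\|E\|$ of $\{0,1-\sigma^2\}$. By continuity in $t$, two of them remain in the disc around $1-\sigma^2$. Thus $\rho(T)^2\ge(1-\sigma^2)/2$, and (10) gives $\gamma_{\rm dec}=O(m^{-2})$. ∎

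## VII. A Sharp Comparison Result

Let $\mathcal S(h,L,\gamma)$ be the set of asymptotically stable nominal systems of any dimension that have delay $h$ and satisfy $\|A_0\|+\|A_1\|\le L$ and $\gamma_{\max}\ge\gamma$. Put
$$\delta=L\min\{hL,\sqrt{hL}\}.$$

**Theorem 7.1 (Worst case over all dimensions).** There are absolute constants $c_0,c_1>0$ such that the following holds for all $h,L,\gamma>0$.

(i) Every system in $\mathcal S(h,L,\gamma)$ satisfies
$$\gamma_{\rm ct}\ge\frac{\gamma^2}{\gamma+c_1\delta}.$$

(ii) If $\gamma\le c_0L$, then $\mathcal S(h,L,\gamma)$ contains a system of dimension at most $\log_4(L/\gamma)$ with
$$\gamma_{\rm ct}\le c_1\frac{\gamma^2}{\gamma+\delta}.$$
A real linear perturbation of slope at most $c_1\gamma$ destroys its asymptotic stability.

(iii) If $\gamma\le c_0L$ and $hL\ge1$, the same system satisfies $\gamma_{\rm dec}\le c_1\gamma^2/L$.

*Proof.* All statements are invariant under rescaling time.

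For (i), let $L=1$. Then $\delta=\min\{h,\sqrt h\}$ and $M\le1/(\sqrt2\gamma)$. Use Prop. 4.2(b) for $h\le\frac1{10}$ and Prop. 4.2(a) otherwise. In both cases, $1/\gamma_{\rm ct}\le1/\gamma+O(\delta/\gamma^2)$.

For (ii) and (iii), let $L=8$. Take system (13) with the largest $N$ for which $15m\gamma\le1$. If $c_0$ is small enough, then $N\ge\max\{N_0,2\}$. By (14), the system belongs to $\mathcal S(h,8,\gamma)$. Its dimension is $N+2=\log_4(64m)\le\log_4(8/\gamma)$.

By maximality of $N$, we have $1/m<60\gamma$. Also $\delta\le64\min\{h,\sqrt h\}$. Hence, (14) and Lem. 3.3 yield both $\gamma_{\rm ct}=O(\gamma)$ and $\gamma_{\rm ct}=O(\gamma^2/\delta)$, as well as the destabilizing perturbation. This proves (ii). Finally, $hL\ge1$ means $h\ge\frac18$, so (iii) follows from Prop. 6.2. ∎

Part (i) implies $\gamma_{\rm ct}\ge\gamma_{\max}-c_1\delta$. Well-chosen complete-type functionals are therefore nearly lossless if $\gamma_{\max}$ is large compared with $\delta$. Below this scale, the worst-case bound is quadratic in $\gamma_{\max}$.

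In fixed dimension, the exponent is slightly smaller than $2$.

**Theorem 7.2 (Fixed dimension).** Let $n\ge1$ and $h=1$. Consider asymptotically stable systems of dimension $n$ with $\operatorname{rank}A_1\le1$ and $\|A_0\|+\|A_1\|\le L$.

(i) There is $c(n,L)>0$ such that all these systems satisfy $\gamma_{\rm ct}\ge c(n,L)\,\gamma_{\max}^{2-1/(2n)}$.

(ii) If $L$ is sufficiently large in terms of $n$, there is a family of these systems along which $\gamma_{\max}\to0$ and $\gamma_{\rm dec}\le c'(n)\,\gamma_{\max}^{2-1/(2n)}$.

*Proof.* In this proof, the constants in $\lesssim$ and $\asymp$ may depend on $n$ and, in part (i), on $L$.

(i) The characteristic function is $\chi(s)=p_0(s)+p_1(s)e^{-s}$, where $p_0$ is monic of degree $n$ and $\deg p_1<n$. It is a nontrivial solution of $\partial_s^{n+1}(\partial_s+1)^n\chi=0$. Therefore, $\chi,\chi',\dots,\chi^{(2n)}$ have no common zero.

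The set of all pairs $(A_0,A_1)$ that meet the rank and norm conditions, whether stable or not, is compact. Thus $\max_{j\le2n}|\chi^{(j)}(i\omega)|\gtrsim1$ for $|\omega|\le2L$, while the derivatives up to order $2n+1$ are uniformly bounded there. We can hence split $[-2L,2L]$ into boundedly many intervals with the following property. On each of them, the real or imaginary part of $\omega\mapsto\chi(i\omega)$ has a derivative of some order $j\in\{0,\dots,2n\}$ of modulus $\gtrsim1$.

The sublevel set estimate [14] states that a real function with $|u^{(j)}|\ge1$ on an interval, $j\ge1$, satisfies $\operatorname{meas}\{|u|\le\varepsilon\}\le c_j\varepsilon^{1/j}$ there. By Cramer's rule, $\|H(i\omega)\|\lesssim1/|\chi(i\omega)|$ for $|\omega|\le2L$. Consequently,
$$\operatorname{meas}\{|\omega|\le2L:\|H(i\omega)\|>t\}\lesssim t^{-1/(2n)}\qquad\text{for all }t>0.$$
Using $\|H(i\omega)\|\le1/(|\omega|-L)$ for $|\omega|\ge2L$ and $M\ge1/L$, we obtain
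$$\sup_\tau\|\Psi_I(\tau)\|\le\frac1{2\pi}\int_{\mathbb R}\|H(i\omega)\|^2d\omega\lesssim1+\int_0^Mt^{1-1/(2n)}dt\lesssim M^{2-1/(2n)}.$$
Lem. 4.1 with $R=0$ gives the claim.

(ii) By [8, Thm. 3.1], there are real polynomials $p_0,p_1$ as above such that $\hat\chi=p_0+p_1e^{-s}$ has a root of multiplicity $2n$ at zero, all its other roots have negative real part, and $|p_1(0)|=(2n-1)!/(n-1)!$. Let $(\hat A_0,\hat A_1)$ be the companion realization, for which $\operatorname{rank}\hat A_1=1$, and let $\hat H$ be its transfer matrix. Jacobi's formula gives
$$\operatorname{tr}\hat H(s)=\frac{p_0'(s)+p_1'(s)e^{-s}}{\hat\chi(s)}=\frac{\hat\chi'(s)+p_1(s)e^{-s}}{\hat\chi(s)}.$$
The numerator equals $p_1(0)\ne0$ at zero. Hence $\|\hat H(s)\|\asymp|\operatorname{tr}\hat H(s)|\asymp|s|^{-2n}$ near zero. On the rest of the closed right half-plane, $\hat H$ is bounded.

For small $\varepsilon>0$, put $A_0=\hat A_0-\varepsilon I$ and $A_1=e^{-\varepsilon}\hat A_1$. This system is asymptotically stable, and $H(s)=\hat H(s+\varepsilon)$. Thus $\gamma_{\max}\asymp\varepsilon^{2n}$ and $\int_{-\varepsilon}^{\varepsilon}|\operatorname{tr}H(i\omega)|^2d\omega\gtrsim\varepsilon^{1-4n}$. By (11),
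$$\gamma_{\rm dec}\lesssim\varepsilon^{4n-1}\asymp\gamma_{\max}^{2-1/(2n)}.\qquad∎$$

**Remark 7.3 (Role of the dimension).** Without the rank condition, $\chi=\sum_{j=0}^np_j(s)e^{-js}$ with $\deg p_j\le n-j$. This function solves a linear differential equation of order $(n+1)(n+2)/2$. The proof of (i) then applies with $n(n+3)/2$ in place of $2n$. For fixed $h$ and $L$, the dimension in Thm. 7.1(ii) must therefore grow as $\gamma\to0$.

## VIII. Example

**Example 8.1.** For $n=1$, the family from Thm. 7.2(ii) is
$$\dot x(t)=a_0x(t)-\beta x(t-1)+g(x_t),\qquad a_0=1-\varepsilon,\quad\beta=e^{-\varepsilon},\quad0<\varepsilon<1.$$
With $u=|2\sin(\omega/2)/\omega|\le1$,
$$|\chi(i\omega)|^2-|\chi(0)|^2\ge\omega^2(1+a_0\beta u^2-2\beta u)\ge\omega^2\big(1-(1+\varepsilon)e^{-\varepsilon}\big)\ge0.$$
Thus $M=|H(0)|$ and $\gamma_{\max}=(\beta-a_0)/\sqrt2$. By Lem. 3.3, the robust-type bound is the exact robustness margin.

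On $(0,1)$, the Lyapunov function $\Psi=\Psi_1$ satisfies $\Psi''=-\varpi^2\Psi$ with $\varpi^2=\beta^2-a_0^2$. Together with $\Psi'(0^+)=a_0\Psi(0)-\beta\Psi(1)=-\frac12$, this gives
$$\Psi(0)=\frac{1+\beta\sin(\varpi)/\varpi}{2(\beta\cos\varpi-a_0)}.$$
Lem. 4.1 with $|\Psi(\tau)|\le\Psi(0)$, and (11), yield
$$\frac1{2\sqrt2(1+\beta)\Psi(0)}\le\gamma_{\rm ct}\le\gamma_{\rm dec}\le\frac1{2\Psi(0)}.$$

| $\varepsilon$ | $\gamma_{\max}$ (exact margin) | lower bound on $\gamma_{\rm ct}$ | upper bound on $\gamma_{\rm dec}$ |
|---|---|---|---|
| $0.1$ | $3.42\cdot10^{-3}$ | $1.73\cdot10^{-4}$ | $4.68\cdot10^{-4}$ |
| $0.01$ | $3.52\cdot10^{-5}$ | $1.76\cdot10^{-7}$ | $4.97\cdot10^{-7}$ |

For $\varepsilon=0.01$, every decoupled functional loses a factor of more than $70$.

## IX. Conclusion

For unstructured perturbations, the advantage of LK functionals of robust type cannot in general be removed by better weights or finer estimates for complete-type functionals. Its worst-case order is given by Thm. 7.1, and it is attained on systems for which the small-gain bound is itself optimal up to an absolute factor. For $hL\ge1$, the squaring of the margin extends to all decoupled functionals. The sharp exponent in fixed dimension for delay matrices of higher rank, and the corresponding comparison for structured perturbations, are not settled here.

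## Appendix

### A. Proof of Proposition 4.2(b)

*1) Reduction to a delay-free system.* Let $h\le\frac1{10}$. The map $A\mapsto A_0+A_1e^{-Ah}$ sends the real ball $\|A\|\le2$ into itself and has Lipschitz constant at most $he^{2h}<1$ there. Let $A$ be its fixed point. Then
$$sI-A_0-e^{-sh}A_1=(I+F(s))(sI-A),\qquad F(s)=\int_0^he^{-s\tau}A_1e^{-A(h-\tau)}d\tau.$$
The eigenvalues of $A$ are thus characteristic roots, so $A$ is Hurwitz.

In the convolution algebra with norm $\int_0^\infty e^{t/h}\|\cdot\|\,dt$, the kernel of $F$ has norm at most $5h\le\frac12$. By the Neumann series, $(I+F)^{-1}-I$ is the Laplace transform of a kernel $\varphi$ with
$$\int_0^\infty e^{t/h}\|\varphi(t)\|\,dt\le10h.$$
From $H=(sI-A)^{-1}(I+F)^{-1}$, we obtain $K(t)=e^{At}D+K_{\rm f}(t)$ for $t\ge0$, where
$$D=I+\int_0^\infty e^{-A\tau}\varphi(\tau)\,d\tau,\qquad K_{\rm f}(t)=-\int_t^\infty e^{-A(\tau-t)}\varphi(\tau)\,d\tau.$$
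Since $\|A\|\le1/h$, it holds that $\|D-I\|\le10h$ and $\|K_{\rm f}(t)\|\le10he^{-t/h}$. For $-h\le t<0$, the decomposition remains valid with $K_{\rm f}(t):=-e^{At}D=O(1)$.

Abbreviate $[\phi]=\|\phi(0)\|+\|\phi\|_{\rm rms}$. Insert the decomposition into
$$x(t;\phi)=K(t)\phi(0)+\int_0^hK(t-\tau)A_1\phi(\tau-h)\,d\tau,$$
and use $\int_{-h}^0\|\phi\|\,d\theta\le h\|\phi\|_{\rm rms}$. This gives, for $t\ge0$,
$$x(t;\phi)=e^{At}\bar x+x_{\rm f}(t),\qquad\|\bar x-\phi(0)\|=O(h)[\phi],\qquad\|x_{\rm f}(t)\|=O(h)e^{-t/h}[\phi],\tag{16}$$
where $\bar x=D\phi(0)+\int_0^he^{-A\tau}DA_1\phi(\tau-h)\,d\tau$.

*2) Choice of $W$.* Since $(sI-A)^{-1}=H(I+F)$, the $H_\infty$-norm of $(sI-A)^{-1}$ is less than $\mu:=(1+6h)M$. By the bounded real lemma [6], there is $P\succ0$ with
$$A^\top P+PA+I+\mu^{-2}P^2=0.$$
Put $R=P/\mu$ and $W=I+R^\top R$. Then $P=\int_0^\infty e^{A^\top t}We^{At}dt$. Testing the Riccati equation with an eigenvector for the largest eigenvalue of $P$ gives $\|P\|\le4\mu^2$. Hence $\|W\|=\|A^\top P+PA\|\le16\mu^2$.

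*3) Estimate of $v$.* By (6) and (16),
$$v(\phi)=\int_0^\infty\big(e^{At}D+K_{\rm f}(t)\big)^\top W\big(e^{At}\bar x+x_{\rm f}(t)\big)dt=D^\top P\bar x+O(h^2\mu^2)[\phi].$$
Indeed, each of the three remaining integrands is bounded by $O(h)\|W\|e^{(2-1/h)t}[\phi]$. Therefore,
$$\|v(\phi)\|\le(1+10h)\mu\|R\phi(0)\|+O(h\mu^2)[\phi].$$
Lem. 4.1 and $M\ge1$ give
$$1/\gamma_{\rm ct}\le\sqrt2(1+10h)(1+6h)M+O(hM^2)=\sqrt2M+O(hM^2).\qquad∎$$

### B. Proof of Lemma 6.1

For $x\in\mathbb C^N$, we have $\operatorname{Re}x^*Jx=-|x_1|^2-|x_N|^2$. By the three-term recursion, an eigenvector of $J$ has $x_1\ne0$. Thus $J$ and $S$ are Hurwitz.

Define $\pi_0=1$, $\pi_1=s+1$, and $\pi_{k+1}=s\pi_k+\pi_{k-1}$. For $k<N$, both the leading and the trailing principal minor of order $k$ of $sI-J$ equal $\pi_k$. Moreover, $q:=\det(sI-J)=\pi_N+\pi_{N-1}$. By Cramer's rule, $G=(sI-J)^{-1}$ satisfies
$$G_{jk}=\frac{\pi_{k-1}\pi_{N-j}}q,\qquad|G_{kj}|=|G_{jk}|\qquad(k\le j).\tag{17}$$
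Since $X_{jk}=4^{j-k}G_{jk}$, we have $y=m/q$. At $s=0$, all $\pi_k$ equal $1$, so $y(0)=m/2$.

For $s=i\omega$, the vector $x=Ge_1$ satisfies $|x_1|^2+|x_N|^2=\operatorname{Re}x_1\le|x_1|$. Hence $|x_N|\le\frac12$, that is, $|q(i\omega)|\ge2$. We distinguish three ranges of $\omega$.

*1) $|\omega|\ge3$.* The skew-symmetric part of $J$ has norm at most $2$. Thus $|\operatorname{Im}x^*(i\omega I-J)x|\ge\|x\|^2$ for all $x$. This gives $\|G\|\le1$ and $\|X\|\le m$.

*2) $|\omega|\le3$.* By induction, $|\pi_k|\le(10/3)^k$. For $k\le j$, (17) shows that both $|X_{jk}|$ and $|X_{kj}|$ are at most $\frac m2(5/6)^{k-1}(5/6)^{N-j}$. The Frobenius norm then gives
$$\|X\|^2\le\frac{m^2}2\Big(\frac{36}{11}\Big)^2\le9m^2.$$

*3) $|\omega|\le1$.* Write $\omega=2\sin\vartheta$ with $|\vartheta|\le\pi/6$. Solving the recursion yields
$$\pi_k=\frac{(1+e^{i\vartheta})e^{ik\vartheta}+(e^{-i\vartheta}-1)(-e^{-i\vartheta})^k}{2\cos\vartheta},\qquad|\pi_k|\le\frac1{\sqrt{1-|\sin\vartheta|}}\le\sqrt2.$$
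Hence $|q|\le2\sqrt2<3$ and $|y|\ge m/3$. By (17), all entries of $G$ have modulus at most $1$, so $\|G\|\le N$. ∎
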